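# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE NETWORK AUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(N^3+N^2\beta/\epsilon)$ time bound of Bertsekas and Castañon for the sweep implementation of their network auction algorithm. Here $N$ is the number of nodes and $\beta$ measures the quality of the starting prices. The hypotheses are theirs: the problem is feasible, costs and starting prices are multiples of $\epsilon$, and the starting pair satisfies $\epsilon$-complementary slackness with empty push lists. The proof charges the work to a single type of event, which costs $O(N)$ and occurs $O(N+\beta/\epsilon)$ times per node. One boundary case, passed over in the original analysis, needs a rule: a set of nodes may have no outgoing residual arc. We prove the bound for every choice of arcs when such sets are raised by $\epsilon$. We also prove it for the unmodified algorithm, which leaves such sets unchanged, when arcs are examined in a suitable order.

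## 1. INTRODUCTION

We consider a directed graph with $N$ nodes, arc set $\mathcal A$, and at most one arc in each direction between two nodes. Given integer costs $a_{ij}$, flow bounds $b_{ij},c_{ij}$, and supplies $s_i$, the minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}x_{ij} \tag{LNF}$$

subject to

$$\sum_{\{j\mid (i,j)\in\mathcal A\}}x_{ij}-\sum_{\{j\mid (j,i)\in\mathcal A\}}x_{ji}=s_i\quad\text{for all } i,\qquad b_{ij}\le x_{ij}\le c_{ij}\quad\text{for all }(i,j)\in\mathcal A.$$

A flow is *feasible* if it meets all the constraints, and *capacity-feasible* if it meets the bounds. We write $C=\max\{1,\max|a_{ij}|\}$.

Auction methods originate in [Ber79]. The $\epsilon$-relaxation method [Ber86], [BeE88] and the related cost scaling method [Gol87], [GoT90] solve (LNF) by moving flow along single arcs and raising the prices of single nodes. The *network auction algorithm* of Bertsekas and Castañon [BeC91] can also raise a node together with some of its neighbors. Their main complexity result, Prop. 5 of [BeC91], is that it runs in $O(N^3+N^2\beta/\epsilon)$ time under the assumptions recalled in Section 3. Much faster algorithms for (LNF) now exist (see, e.g., [Wic26]), but they have no bearing on the running time of this particular method.

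The only proof of this result known to us is the original one. It imports a price bound from earlier papers, estimates six kinds of work separately, and distinguishes three kinds of pushes. It also proves that the admissible graph is acyclic, and uses predecessor relations in that graph to count sweeps. The simpler analyses of single-node methods in [BeE88], [GoT90], and [AMO93] follow a similar plan, and do not cover price rises of sets.

In this paper we count only one thing, the *nomination* of a node for a price rise. Each nomination pays for $O(N)$ work, and each takes place below a fixed price ceiling. The theorem is the product of these two estimates. We need no acyclicity lemma, predecessor sets, per-arc count of pushes, or flow decomposition.

The underlying ideas are classical. The price ceiling is obtained by comparison with a feasible flow, as in [BeE88], and we use the reachability form of this argument associated with Goldberg and Tarjan [GoT90]. The ordered node list is due to [Ber86]; see also [GoT90]. Bounding the number of iterations between two price changes is the idea of the relabel-to-front analysis in [CLRS09, Section 26.5], which is the closest model for the second half of our Lemma 3. Paying for an arc when its tail is raised is familiar from the current-arc analysis of push-relabel methods. Our contribution is the single accounting scheme for rises of sets, and the treatment of two points left open in [BeC91]:

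1. The price bound quoted there concerns nodes with positive surplus, but the algorithm also raises nodes with zero surplus. Lemma 2 covers both.
2. It is asserted there that all neighbors collected for a price rise are in fact raised. This can fail if no residual arc leaves them. Proposition 1 proves the time bound when such sets are raised by $\epsilon$, which makes the assertion true. Proposition 2 proves it for the unmodified algorithm with a suitable order of examining arcs. For the unmodified algorithm with an arbitrary order, we bound all the work counted in [BeC91], but not the time spent on nominations that change no price.

In Section 2 we describe the algorithm. Section 3 contains the proof and the treatment of the boundary case. In Section 4 we deduce the bound for the scaled algorithm and the termination of the generic algorithm of [BeC91].

## 2. BASIC OPERATIONS AND THE NETWORK AUCTION ALGORITHM

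To each arc $e=(i,j)$ we adjoin a reverse arc $\bar e$ from $j$ to $i$, with $x_{\bar e}=-x_e$, $a_{\bar e}=-a_e$, and $c_{\bar e}=-b_e$. From now on, "arc" refers to either kind, so $O(N)$ arcs meet each node. The flow bounds become $x_e\le c_e$ for all $e$, and we call $e$ *residual* if $x_e<c_e$.

The *surplus* of node $i$ is $g_i=s_i-\sum_{e\text{ leaves }i}x_e$. For any feasible flow $f$ and any node set $S$, the arcs within $S$ cancel in pairs, so

$$\sum_{v\in S}g_v=\sum_{e\text{ leaves }S}(f_e-x_e). \tag{1}$$

Fix $\epsilon>0$. Given prices $p$, the *slack* of $e=(i,j)$ is

$$\sigma_e=a_e+\epsilon+p_j-p_i,\qquad\text{so that}\qquad \sigma_e+\sigma_{\bar e}=2\epsilon. \tag{2}$$

The pair $(x,p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $x$ is capacity-feasible and every residual arc has nonnegative slack.

**Definition 1:** An arc is *admissible* if it is residual and has zero slack. The *push list* $P_i$ consists of the admissible arcs leaving $i$. The *reject capacity* of $i$ is $r_i=\sum_{e\in P_i}(c_e-x_e)$.

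**Definition 2:** A *push* on $e\in P_i$ increases $x_e$ by some $\delta$ with $0<\delta\le\min\{g_i,c_e-x_e\}$. It is *saturating* if $\delta=c_e-x_e$. When $g_i\ge r_i$, a *reject operation* at $i$ saturates every arc of $P_i$.

**Definition 3:** Let $I$ be a set of nodes with nonnegative surpluses. A *price rise* of $I$ adds to each price in $I$ the least slack of a residual arc leaving $I$. If there is no such arc, we call $I$ *closed*. The increment is then $0$ under the *zero rule*, which is the rule of [BeC91], and $\epsilon$ under the *$\epsilon$-rule*. A rise is *substantive* if its increment is positive.

The two rules give the same run unless a closed set is encountered. The following lemma holds under both.

**Lemma 1:** Apply any sequence of pushes and price rises to a pair that satisfies $\epsilon$-CS and has prices $p^0$. Then:

(a) $\epsilon$-CS is maintained.

(b) A nonnegative surplus stays nonnegative, and $g_v<0$ implies $p_v=p_v^0$.

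(c) An arc can become admissible only through a substantive rise of a set that it leaves. Immediately after a substantive rise of $I$, no admissible arc enters $I$.

**Proof:** A push on $e$ can make only $\bar e$ newly residual, and $\sigma_{\bar e}=2\epsilon$ by Eq. (2). A rise of $I$ by $\gamma$ subtracts $\gamma$ from the slacks of arcs leaving $I$, adds $\gamma$ to those of arcs entering $I$, and changes no others. Together with the choice of $\gamma$, this gives (a) and (c). Part (b) holds because no node sends more than its surplus, and only nodes with nonnegative surplus are raised. **Q.E.D.**

### The Network Auction Algorithm

We restate the iteration of [BeC91], merging its choice of an arc and its flow change into one loop.

**Step 0:** Choose a starting node $i$ with $g_i>0$. If there is none, terminate.

**Step 1:** Set $L=\emptyset$.

**Step 2:** While $g_i>0$ and $P_i$ contains an arc $e=(i,j)$ with $j\notin L$, choose such an arc and do the following. Push
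$$\delta=\min\{g_i,\ c_e-x_e,\ \max\{0,r_j-g_j\}\}$$
on $e$, omitting the push if $\delta=0$. If now $g_j\ge r_j$, perform a reject operation at $j$ and add $j$ to $L$.

**Step 3:** Perform a price rise of $\{i\}\cup L$, and then one of $L$ if $L\neq\emptyset$. If $g_i>0$, return to Step 1. Otherwise the iteration ends.

In the *alternative form* of Step 3, the rise of $L$ is replaced by successive rises of its individual nodes. Everything below applies to both forms.

**Definition 4:** A *pass* is one execution of Steps 1–3. It *nominates* every node that it adds to $L$. It also nominates $i$ if, on reaching Step 3, every arc of $P_i$ ends in $L$.

By Lemma 1(c), the nodes of $L$ have empty push lists on reaching Step 3. Thus $i$ is nominated exactly when no admissible arc leaves $\{i\}\cup L$. If $i$ is not nominated, the first rise has increment zero and can be skipped. In particular, *only nominated nodes change price*.

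## 3. COMPLEXITY ANALYSIS

We work under the hypotheses of Prop. 5 of [BeC91]. That proposition also takes the starting flow to be integer, which we will not need.

**Assumption 1:** Problem (LNF) has a feasible flow.

**Assumption 2:** The costs and the starting prices $p^0$ are integer multiples of $\epsilon$.

**Assumption 3:** The starting pair satisfies $\epsilon$-CS and has no admissible arc.

**Assumption 4:** Starting nodes are chosen by the sweep rule described below.

By Assumption 2, all slacks remain multiples of $\epsilon$, so a substantive rise has increment at least $\epsilon$. We store the numbers $g_i$ and $r_i$, and keep the push lists doubly linked. A push then takes $O(1)$ time, and the initial setup takes $O(N^2)$ time.

### The Sweep Implementation

The nodes are kept in a list $T$, initially in any order. A substantive rise of $I$ moves $I$ to the top of $T$, preserving the order within $I$ and within its complement.

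After an iteration started at $i$, consider the nodes that were below $i$ when it began and whose prices it did not change. The next starting node is the highest of these with positive surplus. If there is none, the search *restarts*, and takes the highest node in all of $T$ with positive surplus.

The only property of the list that we use is that

$$\text{every admissible arc points downward in } T. \tag{3}$$

This holds initially by Assumption 3, and pushes create no admissible arcs. After a substantive rise of $I$, no admissible arc enters $I$, and the arcs leaving $I$ point downward. Every other admissible arc was admissible before, and its ends have kept their order. So (3) always holds.

### Main Result

Write $a(H)$ for the cost of a path $H$. As in Eq. (37) of [BeC91], let $\beta=\beta(p^0)$ be the least nonnegative number for which some feasible flow $f$ satisfies

$$p^0_u-p^0_w-a(H)\le\beta \tag{4}$$

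for all nodes $u,w$ and all simple paths $H$ from $u$ to $w$ whose arcs are residual for $f$.

The first of our two estimates is the price ceiling.

**Lemma 2:** Let Assumption 1 hold, and consider a pair reached as in Lemma 1. If $g_i>0$, and $v$ is either $i$ or the head of an arc of $P_i$, then

$$p_v-p_v^0\le (N-1)\epsilon+\beta. \tag{5}$$

**Proof:** If $g_v<0$, then $p_v=p_v^0$. If $g_v=0$, a small hypothetical push from $i$ to $v$ makes $g_v$ positive without changing any price. So we may assume $g_v>0$.

Take $f$ as in Eq. (4), and let $S$ be the set of nodes reachable from $v$ along arcs with $x_e<f_e$. No such arc leaves $S$, so the total surplus of $S$ is at most zero by Eq. (1). Hence some $k\in S$ has $g_k<0$, and therefore $p_k=p_k^0$.

Let $H$ be a simple path from $v$ to $k$ along such arcs. It is residual for $x$, and its reverse is residual for $f$. By $\epsilon$-CS and Eq. (4),

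$$p_v-p_k\le a(H)+(N-1)\epsilon,\qquad p_k^0-p_v^0\le\beta-a(H).$$

Adding these inequalities gives Eq. (5). **Q.E.D.**

The second estimate bounds the work in terms of nominations.

**Lemma 3:** Under Assumptions 3 and 4, any initial sequence of passes with $R$ nominations takes $O(N^2+NR)$ time.

**Proof:** Give each nomination an allowance of $O(N)$ time. A pass with $k$ nominations performs at most $k+1$ rises, involving each nominated node at most twice. Scanning the arcs at a node, updating the corresponding push lists and reject capacities, and reordering $T$ each take $O(N)$ time. So the allowances pay for Step 3. They also pay for setting aside the arcs from $i$ to a new member of $L$ until the pass ends, so that Step 2 finds its arc in $O(1)$ time.

Finally, an allowance pays in advance for saturating the $O(N)$ arcs that join the push list of the nominated node. By Assumption 3 and Lemma 1(c), this covers all saturating pushes, including those of reject operations.

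A round of the loop in Step 2 that neither saturates $e$ nor nominates $j$ has $\delta=g_i$, and so is the last round of the iteration. A pass that does not end its iteration nominates $i$. Thus every pass is finite, and the only unpaid work is $O(1)$ per iteration, plus the search for starting nodes.

At most $R$ iterations change a price, and each can afford $O(N)$ for this search. The other iterations form at most $R+1$ unbroken runs. During such a run $T$ is fixed, and the search moves down $T$ until it restarts. From the restart on, no node above the current starting node $i$ has positive surplus: by (3), the iteration moves flow only downward from $i$ and from nodes below $i$, and it leaves $g_i=0$. When the search next reaches the bottom, the algorithm therefore terminates. Hence each run contains at most $2N$ iterations and needs $O(N)$ search time. **Q.E.D.**

**Proposition 1:** Let Assumptions 1–4 hold, and use the $\epsilon$-rule. For every choice of arcs in Step 2, the network auction algorithm terminates in $O(N^3+N^2\beta/\epsilon)$ time, with a feasible flow satisfying $\epsilon$-CS. The same is therefore true of every run under the zero rule that encounters no closed set.

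**Proof:** Prices do not change within a pass before Step 3, so by Lemma 2 every nominated node satisfies Eq. (5) on reaching Step 3.

That step raises the node by at least $\epsilon$. Indeed, if $i$ is nominated, no admissible arc leaves $\{i\}\cup L$, and the first rise is substantive. If $i$ is not nominated, the first rise changes nothing. The nodes of $L$ then still have empty push lists, so the rise of $L$ is substantive. In the alternative form, each node of $L$ keeps its empty push list until its own turn, by Lemma 1(c), with the same conclusion.

The $k$th nomination of a node thus requires $(k-1)\epsilon\le(N-1)\epsilon+\beta$. Hence $R\le N(N+\beta/\epsilon)$, and Lemma 3 gives the time bound. At termination no surplus is positive, and the surpluses sum to zero by Eq. (1), so the flow is feasible. **Q.E.D.**

### Dealing with Closed Sets

Under the zero rule, a nomination may be *idle*, meaning that the pass does not raise the nominated node. For example, $L$ may consist of a node with zero surplus and no outgoing residual arc, while $i$ retains an admissible arc to another node.

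Call a node *blocked* if its push list is empty and its surplus is nonnegative. The algorithm of [BeC91] leaves the choice of arc open, and it suffices to try arcs with blocked heads last.

**Proposition 2:** Let Assumptions 1–4 hold, and use the zero rule.

(a) If Step 2 chooses an arc with an unblocked head whenever there is one, the conclusion of Prop. 1 holds, including the time needed to make these choices.

(b) With arbitrary choices, the algorithm still terminates with a feasible flow satisfying $\epsilon$-CS. It spends $O(N^3+N^2\beta/\epsilon)$ time on pushes, substantive rises, the associated updates, and the search for starting nodes.

**Proof:** By Lemma 2, the number $R'$ of nominations that are not idle is at most $N(N+\beta/\epsilon)$. If a pass ends with $g_i>0$, then $\{i\}\cup L$ has positive total surplus, and is not closed by Eq. (1). Its rise is then substantive, so the pass has no idle nomination.

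(a) By Lemma 1, a blocked node becomes unblocked only through a substantive rise that includes it. Nodes therefore change status $O(N+R')$ times in all. At a cost of $O(N)$ per change, we can keep the arcs with blocked heads at the end of every push list.

Consider a pass that ends with $g_i=0$. It never chose an arc with a blocked head. Otherwise all heads in $P_i$ would have been blocked from then until Step 3, every further $\delta$ would have been zero, and $g_i$ would have stayed positive. So each node of $L$ became blocked during this pass. If $L$ is empty and $i$ is nominated, then $i$ itself became blocked during the pass. There are thus at most two idle nominations per change of status. Hence $R=O(N+R')$, and Lemma 3 applies.

(b) Repeat the proof of Lemma 3, giving allowances only to nominations that are not idle. These pay for all substantive rises and saturating pushes, and for the passes that do not end an iteration. Any other push either is the last in its iteration, or puts its head $j$ into $L$. In the latter case the reverse arc $(j,i)$ is residual, so neither $L$ nor $\{j\}$ is closed, and the nomination of $j$ is not idle. The count of iterations and searches used only the number of iterations that change a price, which is at most $R'$. **Q.E.D.**

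The work listed in part (b) comprises the six items estimated in the proof of Prop. 5 of [BeC91].

## 4. THE SCALED AND THE GENERIC ALGORITHMS

We use the standard criterion that a feasible flow is optimal if and only if it has no residual cycle of negative cost [KiK12, Theorem 1]. Under $\epsilon$-CS, a simple residual cycle costs at least $-N\epsilon$. Since costs are integer, a feasible flow satisfying $\epsilon$-CS with $\epsilon<1/N$ is optimal.

### The Scaled Algorithm

Let $M=\lfloor\log_2((N+1)C)\rfloor+1$. For $m=1,\ldots,M$, let $a_e(m)$ be $(N+1)a_e/2^{M-m}$ rounded toward zero. Stage $m$ runs the algorithm with costs $a(m)$ and $\epsilon=1$. Each stage after the first doubles the preceding prices and then saturates every arc of nonpositive slack. By Eq. (2), this is consistent and establishes Assumption 3.

**Proposition 3** ([BeC91], Prop. 6): Suppose that the first stage satisfies Assumptions 1–3, with $p_i^0-p_j^0=O(1)$ on all arcs. If each stage uses the sweep rule and is implemented as in Prop. 1 or Prop. 2(a), the scaled algorithm finds an optimal flow in $O(N^3\log(NC))$ time.

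**Proof:** In the first stage $|a_e(1)|\le1$, so $\beta=O(N)$. Let $(f,p)$ be the final pair of stage $m$. Every arc $e=(i,j)$ that is residual for $f$ satisfies

$$2p_i-2p_j\le 2a_e(m)+2\le a_e(m+1)+3.$$

Summing along paths gives $\beta\le3(N-1)$ in stage $m+1$. Each of the $M$ stages therefore takes $O(N^3)$ time. The last flow, with the last prices divided by $N+1$, satisfies $\frac1{N+1}$-CS for the original costs, so it is optimal. **Q.E.D.**

### The Generic Algorithm

The *generic algorithm* of [BeC91] starts from any pair satisfying $\epsilon$-CS, and iterates until no surplus is positive. An iteration is an arbitrary finite sequence of pushes and price rises containing at least one push.

**Proposition 4** ([BeC91], Prop. 2): If (LNF) is feasible and every push has an integer increment, the generic algorithm terminates with a feasible flow satisfying $\epsilon$-CS. This flow is optimal if $\epsilon<1/N$.

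**Proof:** By Eq. (2), between a push on $(i,j)$ and a later push on its reverse, $p_j$ increases by at least $2\epsilon$. By Lemma 2, $p_j$ is below a fixed bound whenever $j$ pushes. So the flow of each arc changes direction only finitely often. Between changes of direction it moves monotonically, by integer steps, within a bounded interval. There are thus finitely many pushes, and hence finitely many iterations. The final flow satisfies $\epsilon$-CS by Lemma 1 and is feasible by Eq. (1). Its optimality for $\epsilon<1/N$ was noted above. **Q.E.D.**
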